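# Decision Markets with Many Traders: Tight Regret Bounds and the Value of a Coin Toss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well the decision markets of Othman and Sandholm can perform when their payments are left unchanged and the decision rule may be randomized. There are $n$ actions and $T$ risk-neutral traders, who commonly know the success probabilities and trade once each. The decision rule may offer the last trader a menu of lotteries. We measure regret in pure subgame-perfect equilibrium, for worst-case probabilities and opening prices. Deterministic rules have regret 1 for every $T$. For any fixed bounded, nondegenerate pricing rule, the optimal regret of a randomized rule is $(1+o(1))\ln(nT)/T$ as $T/\ln n\to\infty$. This barrier falls when we add one market that carries no information, a market on the toss of a fair coin. The optimal regret then becomes $2^{-\Theta(T)}$, once $T$ exceeds a constant multiple of $\ln n$. No bounded pricing rule, with any number of coin markets, achieves regret below $2^{-T}/21$.

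**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Decision Markets, Randomized Decision Rules, Manipulation, Lower Bounds

## 1. INTRODUCTION

A firm choosing among several plans can open a prediction market for each, follow the plan whose market looks best, and cancel the other markets. Othman and Sandholm [2010] exposed the weakness of this design. A trader is paid only in the market that survives, so she may steer the firm toward an action that is badly priced rather than one that is good. They argued that neither a stream of accurate traders nor a small amount of randomization removes the problem, and they left the study of randomized decision rules open. Later work restored good incentives by changing how traders are paid.

We ask how far the original market can be pushed without changing the payments. Trades on the chosen action are settled at face value, and trades on the other actions are canceled. The last $T$ traders know the true probabilities, trade once each, and anticipate their successors. The prices they inherit are arbitrary.

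Randomization and competition each fail alone, but they succeed together. A trader who wants a bad action must leave enough mispricing behind for the next trader to want it too, who must do the same in turn. Randomization gives each trader another way to collect part of that mispricing. The bribe therefore grows with the length of the queue.

Our first main result gives the exact rate. For a fixed bounded, nondegenerate pricing rule, the best possible regret with $n$ actions is asymptotically $\ln(nT)/T$ when $T$ is large compared with $\ln n$. The leading constant is 1 for every such pricing rule. The upper bound lets the last trader choose from a menu of lotteries, and the lower bound covers all decision rules, with or without menus.

Our second main result is a construction that escapes this bound. We add a market on a fair coin and let its closing price affect the menu. Everyone knows the correct price of the coin, and the coin is unrelated to the actions. Nevertheless, the bribe now roughly doubles with each trader, and regret falls exponentially in $T$. We finish by proving that exponential decay is the limit.

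## 2. MARKETS WITH MANY TRADERS

### 2.1 Setting and prior work

A principal chooses one of $n\ge2$ actions. Action $i$ succeeds with probability $b_i\in[0,1]$, which the principal does not know. A *lottery* $\varphi$ is a probability vector over actions, and $e_i$ is the $i$th unit vector. The *regret* of $\varphi$ is
$$\mathrm{Reg}(\varphi,b)=\max_i b_i-\varphi\cdot b .$$
Each action has a market run by an automated market maker [Hanson, 2003].

**Definition 1.** A (bounded) *pricing rule* is a continuous, strictly increasing function $q:[0,1]\to\mathbb R$, scaled so that $q(1)-q(0)=1$. A trader who moves a price from $p$ to $p'$ receives $\int_p^{p'}(o-u)\,dq(u)$ if the market is settled with outcome $o\in\{0,1\}$. She receives nothing if it is canceled.

The market maker loses at most 1 in each settled market, however many traders there are. Define
$$D(\beta,p)=\int_\beta^p(u-\beta)\,dq(u).$$
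This function is continuous, lies in $[0,1]$, and vanishes only at $p=\beta$. In a settled market with success probability $\beta$, the trade above has expected profit $D(\beta,p)-D(\beta,p')$. For $0<h\le1$, let
$$m(h)=\min\{D(\beta,p):|\beta-p|\ge h\}>0.$$

**Definition 2.** A pricing rule is *nondegenerate* if $D(\beta,p)\ge\gamma|\beta-p|^\nu$ for all $\beta,p$ and some constants $\gamma\in(0,1]$ and $\nu\ge1$.

The linear rule $q(p)=p$ is nondegenerate with $\nu=2$. The power and exponential rules recommended by Othman and Sandholm are also nondegenerate.

The principal may also open *coin markets*. A coin market uses the same pricing rule, is never canceled, and is settled by an independent fair coin tossed after trading ends.

**Definition 3.** A *decision rule* assigns a nonempty menu of lotteries to every vector of closing prices, including any coin prices. The last trader selects a lottery from the menu, and the action is drawn from it. The rule is *deterministic* if it offers only unit vectors.

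Ordinary decision rules are those whose menus are singletons.

There are $T$ risk-neutral traders, among whom $b$ is common knowledge. They move once each in a fixed order, observe the history, and may change any prices. An *equilibrium* is a pure subgame-perfect equilibrium. Every finite-horizon game of perfect information with compact metric action sets and continuous payoffs has one [Harris, 1985]. Equilibria therefore exist whenever the decision rule has a closed graph, since that graph is the last trader's action set.

**Definition 4.** A decision rule *weakly guarantees* $R$ if, for every $b$ and all opening prices, some equilibrium has regret at most $R$. It *strongly guarantees* $R$ if, for every $b$ and all opening prices, an equilibrium exists and every equilibrium has regret at most $R$.

Our lower bounds rule out weak guarantees, and our constructions give strong ones. Arbitrary opening prices follow Section 3.3 of Othman and Sandholm [2010]. They allow any behavior before the last $T$ traders arrive.

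The closest later work is that of Chen and Kash [2011] and Chen et al. [2011, 2014]. They obtain strict properness by giving every action positive probability and dividing scores by the probability of the chosen action. Wang and Pfeiffer [2021] implement this with securities. The method needs only one informed trader. However, regret $R$ at $b=e_1$ forces some probability to be at most $R/(n-1)$, so some payments are multiplied by at least $(n-1)/R$.

Other designs keep the decision deterministic. Oesterheld and Conitzer [2020] characterize the scoring rules that elicit honest recommendations, and Wang and Pfeiffer [2023] score forecasts against a proxy. Hudson [2025] obtains the optimal action from two experts with common beliefs by scoring them jointly in a zero-sum game. All of these designs alter the payments. To our knowledge, no earlier work determines what forward-looking traders can achieve under the original ones.

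The compounding of bribes in our proofs is related to double marginalization [Spengler, 1950] and to sequential Stackelberg competition [Anderson and Engers, 1992].

### 2.2 Bribing the next trader

Fix $b$ and an equilibrium. The *mispricing* at prices $p$ is the vector $x$ with $x_i=D(b_i,p_i)$ for $i=1,\dots,n$. By continuity, if $x$ is attainable then so is every vector between $0$ and $x$. The *fee* is the sum of $D(1/2,\cdot)$ over the coin prices, and is zero if there are no coin markets.

Suppose a trader finds mispricing $x$, leaves mispricing $x'$ and fee $f'$, and the final lottery is $\varphi$. Define
$$\text{outlay}=\varphi\cdot x'+f',\qquad \text{gain}=\varphi\cdot x-\text{outlay}.$$
Her expected profit is her gain plus the fee she inherited, so she maximizes her gain.

A *closing move* consists of closing prices and a lottery from their menu. Its *cost* is the last trader's outlay. A lottery is *free* if it belongs to a closing move of cost zero.

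A *position of depth $k$* is a history after which $k$ traders remain. Equilibrium play from a position determines a closing move and a lottery $\varphi$. The *stake* of the position is $\varphi\cdot x$ if $k\ge1$, and is the cost of the closing move if $k=0$. The opening stake is at most 1.

**LEMMA 1.** *At every position of positive depth, the equilibrium gain lies between zero and the stake. The outlay is at least the next stake, which is at least the cost of the closing move.*

PROOF. A trader gains zero by setting all coin prices to $1/2$ and changing nothing else. Outlays are nonnegative, which gives the first claim. The outlay is at least the next stake by definition. Since gains are nonnegative, stakes never increase along equilibrium play. ■

The next lemma says that an option open to the last trader is also of use to earlier traders.

**LEMMA 2.** *Suppose some closing move has lottery $a$ and cost $c$. At a position of depth $k+1$ with mispricing $x$, the gain is at least*
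$$(1-\lambda)^k\,(a\cdot x-\lambda^{-k}c)\qquad\text{for every }\lambda\in(0,1).$$
*In particular, if $a$ is free then the gain is at least $a\cdot x$.*

PROOF. For $k=0$, the trader can make that closing move. For $k\ge1$, let her leave mispricing $\lambda x$ and no fee, and let $\psi$ be the resulting lottery. Applying Lemma 1 and the induction hypothesis to her successor gives
$$\psi\cdot\lambda x\ \ge\ (1-\lambda)^{k-1}\bigl(\lambda\,a\cdot x-\lambda^{1-k}c\bigr).$$
Her own gain from this move is $(1-\lambda)\,\psi\cdot x$, which proves the bound. When $c=0$, let $\lambda\to0$. ■

**LEMMA 3.** *If a rule weakly guarantees $R$, then every lottery $a$ that is free under $b$ has $\mathrm{Reg}(a,b)\le R$. In particular, every lottery $a$ offered at action prices $r$ and fee zero has $\mathrm{Reg}(a,r)\le R$.*

PROOF. Open with the attainable mispricing $x_i=m(1/2)\,(\max_j b_j-b_i)$. Take an equilibrium whose lottery $\varphi$ has regret at most $R$. Lemmas 1 and 2 give $a\cdot x\le\varphi\cdot x$, which says $\mathrm{Reg}(a,b)\le\mathrm{Reg}(\varphi,b)$. For the second claim, take $b=r$. ■

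**THEOREM 1.** *For any pricing rule and any $T$, no deterministic decision rule weakly guarantees any $R<1$, with or without coin markets.*

PROOF. Suppose $e_i$ is offered when all action prices and the fee are zero. Let $b=e_j$ with $j\ne i$. Then $e_i$ is free and has regret 1, so Lemma 3 applies. ■

The approximation bounds of Othman and Sandholm account for manipulation by raising a price. Theorem 1 shows that lowering the price in a market that will be canceled is more damaging. Later traders need not undo it, because they can be paid not to.

## 3. RANDOMIZED DECISION RULES

In this section there are no coin markets.

### 3.1 An asymptotically optimal rule

**THEOREM 2.** *For every nondegenerate pricing rule there is a constant $K$ such that, whenever $T\ge K\ln n$, some decision rule strongly guarantees $(\ln(nT)+K)/T$.*

PROOF. Choose $K_0$ with $e^{-K_0}<\gamma(4\nu+4)^{-\nu}$. Put $L=\ln(nT)+K_0$ and $\rho=(L+1)/T$. Take $K\ge K_0+2$ large enough that $T\ge K\ln n$ implies $\rho\le1/(2\nu+2)$.

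At closing prices $r$, offer every lottery $\varphi$ with
$$\mathrm{Reg}(\varphi,r)\le\rho\qquad\text{and}\qquad\varphi_i\ge\frac1{nT}\ \text{ for all }i.$$
The graph is closed. The menu contains the lottery $a(r)$ that takes a highest-priced action with probability $1-1/T$ and a uniformly random action otherwise, because $\mathrm{Reg}(a(r),r)\le1/T$.

Suppose an equilibrium closes at prices $r$ with a lottery $\varphi$ of regret $v\ge(L+2)/T$. Let $\theta=L/(Tv)<1$. The lottery $\theta\varphi+(1-\theta)a(b)$ is offered at prices $b$, so it is free. By Lemma 2, every trader on the equilibrium path gains at least $\theta$ times her stake. The closing cost $c$ therefore satisfies
$$c\le(1-\theta)^T\le e^{-L/v}.$$

On the other hand, $v-\rho\le\mathrm{Reg}(\varphi,b)-\mathrm{Reg}(\varphi,r)\le2\|r-b\|_\infty$. Since every action has probability at least $1/(nT)$,
$$\frac{\gamma}{nT}\Bigl(\frac{v-\rho}{2}\Bigr)^{\nu}\le c\le e^{-L/v}.\tag{1}$$

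If $v\le1/(\nu+1)$, the right side of (1) is at most $e^{-K_0}(nT)^{-\nu-1}$. The left side is at least $\gamma2^{-\nu}(nT)^{-\nu-1}$, because $v-\rho\ge1/T$.

If $v>1/(\nu+1)$, the right side is at most $e^{-K_0}/(nT)$. The left side is at least $\gamma(4\nu+4)^{-\nu}/(nT)$, because $v-\rho\ge1/(2\nu+2)$.

Both cases contradict the choice of $K_0$. ■

The same argument applies to the simplest randomization. Give each action probability $\epsilon$, and give the rest to a highest-priced action, with ties broken by the last trader. Each trader then gains at least $\epsilon$ times her stake, so $\epsilon\gamma\|r-b\|_\infty^\nu\le e^{-\epsilon T}$. Taking $\epsilon=(\nu+1)\ln T/T$, when $T\ge3$ and $n\epsilon\le1$, gives regret at most $n\epsilon+2\|r-b\|_\infty=O(n\ln T/T)$.

### 3.2 A matching lower bound

Lemma 3 forces every lottery to look nearly optimal at the prices where it is offered. We use this to show that a cheap closing move gives a bad action either very little probability or nearly all of it. A manipulator's successors then have only a weak alternative, and bribing them is inexpensive.

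**THEOREM 3.** *Fix any pricing rule and $h\in(0,1/10]$. If a decision rule without coin markets weakly guarantees $R$, where $0<R\le h^2/2$, then*
$$R\,\exp\Bigl(\frac{RT}{1-7h}\Bigr)>\frac{n\,h^2\,m(h)}2 .$$

PROOF. Write $m=m(h)$.

*A cheap manipulation.* Let $a$ be a lottery offered at prices $r^*=3h\,e_2$. Lemma 3 gives $1-a_2\le R/(3h)\le h$. Relabel the actions other than 2 so that $a_1\le R/(3h(n-1))$, and let
$$b=(1,3h,0,\dots,0),\qquad s_0=\frac R{hn}.$$
The closing move $(r^*,a)$ costs $a_1D(1,0)\le(1-h)s_0$.

*The alternatives are weak.* Let $\rho=R/(1-5h)$ and $0<s\le mh/2$. We claim that every closing move $(r,\varphi)$ with cost $c$ and $\varphi_2<1-h$ satisfies
$$\varphi_2s-c\le\rho s.\tag{2}$$
Suppose not, so that $c<\varphi_2s$. Call action $i$ *far* if $|r_i-b_i|\ge h$. The far actions have total probability at most $c/m<\varphi_2h/2$. Hence action 2 is not far, and $2h<r_2<4h$.

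An action $i\ge3$ that is not far has $r_i<h$, so its price trails $r_2$ by more than $h$. By Lemma 3, these actions have total probability at most $R/h\le h/2$. Together with the far actions they account for less than $h$. Since $1-\varphi_2>h$, action 1 cannot be far.

Thus $r_1-r_2>1-5h$, and Lemma 3 gives $\varphi_2\le\rho$. This implies (2), a contradiction.

*The chain of bribes.* Let $\kappa=R/(1-6h)$ and $s_k=s_0(1-\kappa)^{-k}$. Note that $(1-h)\kappa>\rho$. Suppose $s_T\le mh/2$. Each mispricing $s_ke_2$ with $k\le T$ is then attainable, since $D(3h,1)\ge m$.

We show by induction that, in any equilibrium, every position of depth $k\ge1$ with mispricing $s_ke_2$ leads to $\varphi_2\ge1-h$. The trader there can gain at least
$$(1-h)(s_k-s_{k-1})=(1-h)\kappa s_k>\rho s_k .$$
For $k=1$ she does so by closing with $(r^*,a)$, and for $k>1$ by leaving $s_{k-1}e_2$. By Lemma 1, her equilibrium gain is at most $\varphi_2s_k-c$, where $c$ is the closing cost. So (2) forces $\varphi_2\ge1-h$.

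Opening at $s_Te_2$ therefore gives regret at least $(1-h)(1-3h)>R$ in every equilibrium, a contradiction. Hence $s_T>mh/2$. The theorem follows because $(1-\kappa)^{-1}\le e^{\kappa/(1-\kappa)}\le e^{R/(1-7h)}$. ■

**COROLLARY 1.** *Fix a nondegenerate pricing rule. Without coin markets, the infimum of the weak guarantees and the infimum of the strong guarantees both equal*
$$(1+o(1))\,\frac{\ln(nT)}T\qquad\text{as }T/\ln n\to\infty .$$

PROOF. Theorem 2 gives the upper bound. Fix $h\in(0,1/10]$ and suppose $R=(1-8h)\ln(nT)/T$ is weakly guaranteed. Eventually $R\le h^2/2$, and Theorem 3 gives
$$\ln(nT)\,(nT)^{-h/(1-7h)}>h^2m(h)/2 .$$
This fails for large $nT$. Since $h$ was arbitrary, the lower bound follows. ■

## 4. ADDING A MARKET ON A COIN

Bribes grow slowly in Section 3 because there are no cheap intermediate options. The following illustration shows what such options would do.

**EXAMPLE 1.** *Suppose only a bad action is mispriced and only two closing moves matter. One gives that action probability $z$ at cost $c$. The other gives it probability $z'<z$ for free. The last trader prefers the first when the mispricing exceeds $c/(z-z')$. Her predecessor must therefore make an outlay of $c/(1-z'/z)$ to induce it, and each earlier trader multiplies the outlay by the same factor. When $z'/z$ is tiny, the outlay barely grows. When $z'=z/2$, it doubles.*

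We will build a ladder of options in which each rung has half the probability of the rung above. Lemma 3 forbids offering such a ladder at no fee. A coin market supplies the fees: the principal knows the coin's true probability, so he knows exactly what it costs to misprice it.

### 4.1 The construction

**THEOREM 4.** *For every nondegenerate pricing rule there is a constant $K$ such that, whenever $T\ge K\ln n$, some decision rule with one coin market strongly guarantees $8\cdot2^{-T/(2\nu+6)}$. For the linear pricing rule, this is $8\cdot2^{-T/10}$.*

The proof occupies Sections 4.1 to 4.3. Set
$$J=\Bigl\lfloor\frac T{2\nu+6}\Bigr\rfloor,\qquad\delta=2^{-J},\qquad\eta=\frac1{2T},\qquad\xi=\frac{\delta}{4T^2}.$$
Choose $K$ so that $T\ge K\ln n$ implies
$$J\ge1,\qquad e^{-T}\le\frac\delta{2n},\qquad16\,n\,(4T^2)^\nu\Bigl(\frac{2\sqrt2}3\Bigr)^T<\gamma.\tag{3}$$
This is possible because $2\sqrt2<3$.

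*The lotteries.* The base lottery at action prices $r$ is
$$\sigma_i(r)=\frac\delta{2n}+\Bigl(1-\frac\delta2\Bigr)\frac{e^{Tr_i/\delta}}{\sum_je^{Tr_j/\delta}}.$$
The *rungs* are $z_d=2^d\delta$ for $d=0,\dots,J$, so $z_J=1$. Let $\sigma^{i,d}(r)$ give action $i$ probability $z_d$ and divide the remainder among the other actions in proportion to $\sigma(r)$.

*The fees.* For $0\le k\le T$ and $0\le d\le J$, define
$$s_{k,d}=\frac1\delta\,\Pr\bigl[\text{a fair coin shows fewer than }d\text{ tails before it has shown }T-k\text{ heads}\bigr].$$
These are the shares in the classical problem of points of Pascal and Fermat. We have $s_{k,0}=0$, and $s_{T,d}=1/\delta$ for $d\ge1$. For $k<T$, the numbers $s_{k,d}$ increase strictly with $d$, and conditioning on the first toss gives
$$s_{k+1,d}=2s_{k,d}-s_{k,d-1}\qquad(d\ge1).\tag{4}$$

*The rule.* At action prices $r$ and fee $f$, the menu contains $\sigma(r)$. It also contains each $\sigma^{i,d}(r)$ for which
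$$z_d\ge\sigma_i(r)\qquad\text{and}\qquad f\ge z_d\,s_{0,d}.$$
The graph is a finite union of closed sets, so equilibria exist.

*Two scales.* Define
$$u_k=2^ks_{0,J},\qquad w_k=\frac{\gamma\,\delta\,\xi^\nu}{4n}\Bigl(\frac2{1+\eta}\Bigr)^k .$$
We claim that
$$s_{k,d}\le u_k<w_k\qquad(0\le k\le T,\ 0\le d\le J).\tag{5}$$
The first inequality follows from (4). For the second, let $N$ count the tails before the $T$th head. Then $\mathbb E[2^{-N}]=(2/3)^T$, so Markov's inequality gives $u_0\le\delta^{-2}(2/3)^T$. Since $\delta^{-\nu-3}\le2^{T/2}$, condition (3) gives $4u_0<w_0$. Finally, $(1+\eta)^k\le e^{1/2}<2$, which proves (5).

In particular, $w_T>1/\delta>1$. Also, each required fee is below $w_0\le D(1/2,0)$, so it can be paid exactly.

Now fix $b$ and an equilibrium. Call a closing move *cheap* if its cost is below $w_0$. Every offered lottery other than a unit vector gives each action probability at least $\delta/(4n)$. A cheap move whose lottery is not a unit vector therefore has
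$$\|r-b\|_\infty<\xi,\qquad\text{and hence}\qquad e^{-\eta}\le\frac{\sigma_l(r)}{\sigma_l(b)}\le e^{\eta}\ \text{ for all }l.\tag{6}$$
We also use the fact that an offered lottery $\sigma^{i,d}(r)$ gives each $l\ne i$ probability at most $\sigma_l(r)$. In the deviations below, every trader but the last leaves no fee.

### 4.2 The top rung eliminates expensive moves

**LEMMA 4.** *If a position of depth $k$ has stake below $w_k$, then its closing move is cheap.*

PROOF. Call this statement $(A_k)$. Call action $i$ *light* if $\sigma_i(b)<e^{-\eta}/2$. By (6), a cheap move gives a light action probability either 1 or at most $1/2$. We prove $(A_k)$ together with the following statement, for $k\ge1$.

$(B_k)$: At depth $k$ with mispricing $x$, the gain is at least $x_i-u_{k-1}$ for every light $i$.

Statement $(A_0)$ is the definition of cheap. Statement $(B_1)$ holds because the last trader can close at prices $b$ with lottery $e_i$ and fee $u_0$.

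*$(A_k)$ and $(B_k)$ imply $(B_{k+1})$.* If $x_i\le u_k$, Lemma 1 suffices. Otherwise let the trader leave $s\,e_i$, where $u_k<s<\min(x_i,w_k)$, and let $\psi$ be the resulting lottery. The new stake is at most $s$, so the closing move is cheap by $(A_k)$. Lemma 1 and $(B_k)$ give
$$\psi_is\ge s-u_{k-1}>s/2 .$$
Hence $\psi=e_i$, and she gains $x_i-s$. Let $s$ decrease to $u_k$.

*$(A_k)$ and $(B_{k+1})$ imply $(A_{k+1})$.* Consider a position of depth $k+1$ with stake $S$ whose closing move is not cheap. By $(A_k)$ and Lemma 1, the gain is at most $S-w_k$.

Choose $i$ with $x_i\ge S$. If $i$ were light, the gain would be at least $S-u_k$, contradicting (5). So $\sigma_i(b)\ge(1-\eta)/2$. Since $\sigma(b)$ is free, Lemma 2 gives
$$S-w_k\ge(1-\eta)S/2 .$$
This rearranges to $S\ge w_{k+1}$. ■

### 4.3 Each rung eliminates the one above

Call action $i$ *bad* if $b_i\le\max_jb_j-2\delta$. If $i$ is bad and $\|r-b\|_\infty<\xi$, then $r_i\le\max_jr_j-\delta$, so by (3),
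$$\sigma_i(r)\le\frac\delta{2n}+e^{-T}\le\frac\delta n.\tag{7}$$

Fix a bad action $i$. By (7), all of its rungs are offered at prices $b$ for the appropriate fees. By (6) and (7), each cheap move is of exactly one of the following kinds:

- *Level 0:* its lottery gives $i$ probability at most $z_0$.
- *Level $d$, for some $d\ge1$:* its lottery is $\sigma^{i,d}(r)$, and its fee is at least $z_ds_{0,d}$.

**LEMMA 5.** *If a position of depth $k$ leads to a cheap closing move of level $d$, then its stake is at least $z_d\,s_{k,d}$.*

PROOF. Call this statement $(C_k)$. For a mispricing $x$, let
$$Y=\frac{\sum_{l\ne i}\sigma_l(b)\,x_l}{\sum_{l\ne i}\sigma_l(b)} .$$
Replacing $b$ by an $r$ that satisfies (6) changes this average by a factor of at most $e^{2\eta}\le4/3$. So the lottery $\varphi$ of a cheap move of level $d\ge1$ satisfies
$$z_dx_i+\tfrac34(1-z_d)Y\ \le\ \varphi\cdot x\ \le\ z_dx_i+\tfrac43(1-z_d)Y.\tag{8}$$
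For $d=J$ this is immediate, as $\varphi=e_i$. We prove $(C_k)$ together with the following statement, for $k\ge1$.

$(E_k)$: At depth $k$ with mispricing $x$, the gain is at least $z_d(x_i-s_{k-1,d})+\tfrac34(1-z_d)Y$ for every $d$.

Statement $(C_0)$ holds because of the fee. Statement $(E_1)$ holds because the last trader can close at prices $b$ with lottery $\sigma^{i,d}(b)$ and fee $z_ds_{0,d}$.

*$(C_{k-1})$ and $(E_k)$ imply $(E_{k+1})$, for $1\le k<T$.* The lottery $\sigma^{i,0}(b)$ is free, so by Lemma 2 the gain is at least $z_0x_i+(1-z_0)Y$. This settles the case $d=0$, and also the case $x_i\le s_{k,d}$.

Otherwise let the trader leave $s\,e_i$, where
$$s_{k,d}<s<\min(x_i,\ w_k,\ s_{k,d+1})$$
and the last term is omitted if $d=J$. By Lemma 4, the resulting closing move is cheap. Let $d'$ be its level, and put $g(j)=z_j(s-s_{k-1,j})$. The next trader's gain is at most $g(d')$ by $(C_{k-1})$ and Lemma 1. It is at least $g(d)$ by $(E_k)$. By (4),
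$$g(j)-g(j-1)=z_{j-1}(s-s_{k,j}).$$
This is positive for $j\le d$ and negative for $j>d$, so $d$ is the unique maximizer of $g$. Hence $d'=d$.

By (8), the deviating trader gains at least $z_d(x_i-s)+\frac34(1-z_d)Y$. Let $s$ decrease to $s_{k,d}$.

*$(C_k)$ and $(E_{k+1})$ imply $(C_{k+1})$.* Level 0 is trivial, so let $d\ge1$ and let $S$ be the stake. By $(C_k)$ and Lemma 1, the gain is at most $S-z_ds_{k,d}$. By $(E_{k+1})$ for rung $d-1$, together with the upper bound in (8), the gain is at least $S/2-z_{d-1}s_{k,d-1}$. Combining these,
$$S\ \ge\ z_d\,(2s_{k,d}-s_{k,d-1})\ =\ z_d\,s_{k+1,d}.\qquad■$$

PROOF OF THEOREM 4. The opening stake is at most $1<w_T$, so the closing move is cheap by Lemma 4. If it had level $d\ge1$ for some bad action, Lemma 5 would make the opening stake at least $z_d/\delta\ge2$. So every bad action has probability at most $\delta$.

If the lottery is a unit vector, its action is not bad, and the regret is below $2\delta$. Otherwise (6) and (7) apply. Every bad action then has probability at most $\delta/n$, except possibly one that was raised to $z_0=\delta$. The bad actions contribute at most $2\delta$ to the regret, and so do the others. The regret is at most $4\delta\le8\cdot2^{-T/(2\nu+6)}$. ■

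### 4.4 Exponential decay is the limit

More coins cannot give faster than exponential decay, and neither can a pricing rule tuned to $n$ and $T$.

**THEOREM 5.** *For every pricing rule, every $T\ge1$, and any finite number of coin markets, a decision rule that weakly guarantees $R$ has $R\ge2^{-T}/21$.*

PROOF. We have $D(\beta,0)+D(\beta,1)=\int_0^1|u-\beta|\,dq(u)$, and $|u-\frac13|+|u-\frac23|\ge\frac13$ for all $u$. So $D(\beta,p)\ge1/12$ for some $\beta\in\{\frac13,\frac23\}$ and $p\in\{0,1\}$.

Let $a$ be offered at action prices $\beta e_2$ and fee zero. Lemma 3 gives $1-a_2\le3R$. Under $b=(1,\beta,0,\dots,0)$, this closing move costs at most $a_1\le3R$.

Open with mispricing $e_2/12$, and take an equilibrium with regret at most $R$. Its lottery has $\varphi_2\le3R$, so the opening stake is at most $3R/12$. Lemma 1 and Lemma 2 with $\lambda=1/2$ give
$$\frac{2^{1-T}(1-3R)}{12}-3R\ \le\ \frac{3R}{12}.$$
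Hence $2^{1-T}\le42R$. ■

## 5. CONCLUSION

We studied decision markets that settle trades at face value, when the last $T$ traders are informed and forward-looking. For a fixed bounded, nondegenerate pricing rule and $T$ large compared with $\ln n$, the optimal worst-case regret falls into three regimes. It is 1 for deterministic rules, asymptotically $\ln(nT)/T$ for randomized rules with menus, and $2^{-\Theta(T)}$ once a coin market is added. A market that reveals nothing can thus improve the decision exponentially.

Two quantitative questions remain. Theorems 4 and 5 do not agree on the base of the exponent. Corollary 1 fixes the pricing rule, and we do not know how much can be gained without a coin by tuning that rule to $T$.

Our positive results assume that traders act once, do not collude, and optimize exactly. The last assumption matters most in Theorem 4, whose fees are exponentially small. It would be valuable to know which rates survive when traders ignore small gains, or when each holds only part of the information.
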